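# Exact Observability of 3-D Semilinear Wave Equations up to the Energy-Critical Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Terushkin recovered the initial state of a semilinear wave equation on a cube from the boundary velocity. They required a small Lipschitz constant or, in one dimension, a small state. We treat large finite-energy states in three dimensions, with nonlinearities of up to quintic growth.

For the defocusing quintic equation and an observation time $T>4\sqrt3$, we prove that on every ball of the energy space the initial state is a Lipschitz function of the boundary velocity and of finitely many coefficients of the initial boundary displacement. The linear observability condition $T>2\sqrt3$ suffices for lower powers. It also suffices for the fifth power if the constants may depend on one of the two solutions compared. General nonlinearities of at most quintic growth are covered under a Strichartz bound. For every faster growth rate, we construct a smooth nonlinearity for which the Lipschitz estimate fails near zero. Finally, for $T>2\sqrt6$ and known boundary displacement, we give an explicit iteration that recovers the state without any a priori bound on it.

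## 1 Introduction

A system is exactly observable if its initial state can be computed from the output on a finite interval and is a Lipschitz function of that output. For reversible linear systems, both properties can be obtained from forward and backward observers [22]. Fridman [10] and Fridman and Terushkin [11] carried this method over to
$$z_{tt}=\Delta z+f(z,x,t)$$
on the unit cube, with the velocity measured on the Neumann faces. Their matrix inequalities require a small bound on $f_z$. For locally Lipschitz $f$, they obtain observability on a small ball of the energy space in one dimension. They note that the argument stops there, because in higher dimensions the energy does not bound the solution pointwise [11, Remark 4].

This paper determines how fast $f$ may grow in three dimensions, and removes the restriction on the size of the ball. Let $\zeta=(z,z_t)$ and $\bar\zeta=(\bar z,\bar z_t)$ be two solutions, and let $\Sigma$ be the observed part of the lateral boundary. We study the estimate
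$$\|\zeta(t_0)-\bar\zeta(t_0)\|_{\mathcal H}\le C\Big(\|z_t-\bar z_t\|_{L^2(\Sigma)}+\|\Pi_N(z-\bar z)(\cdot,t_0)\|_{L^2(\Gamma_N)}\Big),\tag{1.1}$$
where $\Pi_N$ is a projection of finite rank. The last term cannot be omitted in general: for $f=\frac{3\pi^2}{4}z$ there is a nonzero stationary solution.

Our main result is that (1.1) holds for the energy-critical equation $z_{tt}=\Delta z-z^5$ on every ball of the energy space, provided that $T>4\sqrt3$ (Corollary 1). It follows from a theorem for all $f$ with $|f_z|\le g(1+z^4)$ and solutions bounded in a Strichartz norm (Theorem 1). Below the critical growth, $T>2\sqrt3$ is enough. The growth condition is sharp for this class: $z^4$ cannot be multiplied by any function that tends to infinity (Theorem 2).

A second aim is to compute the state. For $T>2\sqrt6$ and known boundary displacement, we give a convergent iteration built from Fourier multipliers and projections on balls (Theorem 3). It needs neither an initial guess nor a bound on the solution.

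Local observability of abstract semilinear systems is studied in [3]. Carleman estimates in $L^2$ give observability uniformly over potentials bounded in $L^\infty L^3$ [8], which corresponds to at most cubic growth. For higher powers, the large-data observability inequalities of [6,18] (subcritical) and [5,17] (critical) compare a single solution with zero. Estimate (1.1) compares two large solutions. Their difference has no conserved energy, and it solves an equation whose time-dependent potential may concentrate at arbitrarily small scales. Even for smooth time-dependent potentials, the geometric control condition does not imply observability [19]. Uniqueness for critical potentials is known [15,7,16], but we know of no estimate that is uniform over them. Proposition 1 gives one.

Globally convergent iterations based on Carleman weights go back to [4]. For semilinear waves they were developed in [20,1]. These works assume a globally Lipschitz nonlinearity, or a known pointwise bound on the solution, and a known initial velocity.

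*Notation:* $\Box=\partial_t^2-\Delta$, $|D|=(-\Delta)^{1/2}$ on $\mathbb R^3$, and $L^qL^r=L^q_t(L^r_x)$. The indicator of a set $A$ is $1_A$, and $B(x,h)$ is a Euclidean ball. Constants $C$ may change from line to line.

## 2 The wave equation and unique continuation

### 2.1 System under study

Let $\Omega=(0,1)^3$. Let $\Gamma_D$ be the union of the faces $x_i=0$ and $\Gamma_N$ the union of the faces $x_i=1$. Put $I=[-\tau,\tau]$, $T=2\tau$, $t_0=-\tau$ and $\Sigma=\Gamma_N\times I$. Consider
$$z_{tt}=\Delta z+f(z,x,t)\ \text{ in }\Omega\times I,\qquad z|_{\Gamma_D}=0,\qquad \partial_\nu z|_{\Gamma_N}=0.\tag{2.1}$$
Here $f\in C^1(\mathbb R\times\bar\Omega\times I)$ and, for some $g>0$ and $p>1$,
$$|f_z(z,x,t)|\le g\,(1+|z|^{p-1}).\tag{2.2}$$

The state space is $\mathcal H=H^1_{\Gamma_D}(\Omega)\times L^2(\Omega)$, with $\|(u,v)\|_{\mathcal H}^2=\|\nabla u\|_{L^2}^2+\|v\|_{L^2}^2$. A *solution* is a mild solution $\zeta=(z,z_t)\in C(I;\mathcal H)$ with $f(z)\in L^1L^2$.

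Fix an orthonormal basis of $L^2(\Gamma_N)$, and let $\Pi_N$ be the projection on its first $N$ elements. Write
$$\mathcal O_N(e)=\|e_t\|_{L^2(\Sigma)}+\|\Pi_Ne(\cdot,t_0)\|_{L^2(\Gamma_N)}.$$
On $\Sigma$, $e_t$ means the time derivative of the trace. We set $\mathcal O_N(e)=\infty$ if this derivative is not in $L^2(\Sigma)$.

Consider the linear problem
$$\Box e=F\in L^1L^2,\qquad e|_{\Gamma_D}=0,\qquad\partial_\nu e|_{\Gamma_N}=0,\qquad \xi=(e,e_t).\tag{2.3}$$
Extend $e$ and $F$ oddly across the planes $x_i=0$ and evenly across the planes $x_i=1$. This gives a periodic solution of $\Box e=F$ on $\mathbb R^3\times I$. The Strichartz estimate [13], applied after a cutoff, gives for every $t'\in I$
$$|||e|||:=\max_I\|\xi\|_{\mathcal H}+\|e\|_{L^4L^{12}}\le C\big(\|\xi(t')\|_{\mathcal H}+\|F\|_{L^1L^2}\big).\tag{2.4}$$
By the Sobolev and Hölder inequalities,
$$\|e\|_{L^8L^8}\le C|||e|||,\qquad \|e\|_{L^5L^{10}}\le\|e\|_{L^\infty L^6}^{1/5}\|e\|_{L^4L^{12}}^{4/5}.\tag{2.5}$$

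The boundary of the cube $Q=(-1,1)^3$ consists of reflected copies of $\Gamma_N$. For smooth $\psi$, Green's formula reads
$$\frac d{dt}\int_Q(e_t\psi-e\psi_t)\,dx=\int_Q(F\psi-e\,\Box\psi)\,dx-\int_{\partial Q}e\,\partial_\nu\psi\,dS.\tag{2.6}$$

We use two standard facts.

**(W1)** Let $p\le5$. A solution is determined by its state at any time $t'$. If a sequence of states converges to $\zeta(t')$, then from some index on these states generate solutions on $I$, which converge to $z$ in $|||\cdot|||$. This follows from (2.4) by contraction on short subintervals where $\|z\|_{L^5L^{10}}$ is small.

**(W2)** Let $f=-|z|^{p-1}z$ with $1<p\le5$. Every initial state with $\|\zeta(t_0)\|_{\mathcal H}\le d$ generates a solution, and $|||z|||\le M(d,T,p)$. On $\mathbb R^3$ this follows from [12] for $p<5$ and from [23,2] for $p=5$. It transfers to (2.1) by reflection and finite propagation speed.

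For $p\le5$, the difference $e=z-\bar z$ of two solutions satisfies (2.3) with
$$F=Ve,\qquad |V|\le g(1+|z|^{p-1}+|\bar z|^{p-1}).\tag{2.7}$$
By (2.5),
$$[V]:=\|V\|_{L^1L^3}+\|V\|_{L^2L^2}\le C\big(1+|||z|||^4+|||\bar z|||^4\big).\tag{2.8}$$
We say that $e$ *has potential* $V$ if it solves (2.3) with $F=Ve$. If $[V]\le M$, then Gronwall's inequality and (2.4) give
$$|||e|||\le C(M)\,\|\xi(t')\|_{\mathcal H}\qquad(t'\in I).\tag{2.9}$$
Hölder's inequality also gives
$$\|Ve\|_{L^1L^2}\le\|V\|_{L^1L^3}^{3/5}\,\|V\|_{L^2L^2}^{2/5}\,\|e\|_{L^5L^{10}}.\tag{2.10}$$

### 2.2 Useful inequalities

The first inequality comes from the classical multiplier that is also used in [11].

**Lemma 1.** *Every solution of (2.3) with $e_t\in L^2(\Sigma)$ satisfies*
$$\begin{aligned}\int_I\|\xi\|_{\mathcal H}^2\,dt\le{}&\sqrt3\big(\|\xi(-\tau)\|_{\mathcal H}^2+\|\xi(\tau)\|_{\mathcal H}^2\big)+\|e_t\|_{L^2(\Sigma)}^2\\&+2\int_I\!\int_\Omega F\,(x\cdot\nabla e+e)\,dx\,dt+4\max_I\|e_t\|_{L^2}\|e\|_{L^2}.\end{aligned}$$

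*Proof.* Mollify $e$ and $F$ in time. The mollified solution is smooth with values in $H^2(\Omega)$, by elliptic regularity for its periodic extension. On $\Gamma_D$ we have $x\cdot\nu=0$ and $x\cdot\nabla e=0$, and on $\Gamma_N$ we have $x\cdot\nu=1$. Integration by parts gives
$$2\frac d{dt}\int_\Omega e_t(x\cdot\nabla e+e)=-\|\xi\|_{\mathcal H}^2+\int_{\Gamma_N}(e_t^2-|\nabla e|^2)+2\int_\Omega F(x\cdot\nabla e+e).$$
Integrate in time, drop the boundary term with $|\nabla e|^2$, and use $2|\int_\Omega e_t\,x\cdot\nabla e|\le\sqrt3\|\xi\|_{\mathcal H}^2$. Mollification does not increase $\|e_t\|_{L^2(\Sigma)}$, and the other terms converge as it is removed. ∎

Kenig, Ruiz and Sogge [15] proved that there is an absolute constant $C_0$ such that
$$\|U\|_{L^4(\mathbb R^4)}\le C_0\,\|(\Box+a\cdot\nabla_{x,t}+b)U\|_{L^{4/3}(\mathbb R^4)}\tag{2.11}$$
for all $a\in\mathbb C^4$, $b\in\mathbb C$ and $U\in W^{2,4/3}(\mathbb R^4)$. We combine this with the Kelvin transform of Minkowski space.

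For $P=(x,t)$ let $q(P)=|x|^2-t^2$. Given a point $P_0$, put
$$\varrho(P)=q(P-P_0),\qquad X=\frac{P-P_0}{\varrho(P)}.$$
The map $P\mapsto X$ is a diffeomorphism of $\{\varrho>0\}$ onto $\{q>0\}$, and
$$q(X)=\varrho^{-1},\qquad dX=\varrho^{-4}dP,\qquad \Box_X(\varrho u)=\varrho^3\,\Box_Pu.\tag{2.12}$$
In particular, $\|\varrho u\|_{L^4(dX)}=\|u\|_{L^4(dP)}$ and $\|\varrho^3w\|_{L^{4/3}(dX)}=\|w\|_{L^{4/3}(dP)}$.

**Lemma 2.** *Let $\psi$ be a real affine function of $X$. If $u\in L^4$ has compact support in $\{\varrho>0\}$ and $\Box u\in L^{4/3}$, then*
$$\|\exp(\psi)\,u\|_{L^4}\le C_0\|\exp(\psi)\,\Box u\|_{L^{4/3}}.$$

*Proof.* In the variable $X$, the operator $\exp(\psi)\Box_X\exp(-\psi)$ has the form in (2.11). Apply (2.11) to mollifications of $\exp(\psi)\varrho u$, and use (2.12). ∎

### 2.3 Unique continuation

The next lemma also follows from [7,16]. We give a short proof.

**Lemma 3.** *Let $T>2\sqrt3$. If $e$ has potential $V$ with $[V]<\infty$, and $e=0$ on $\Sigma$, then $e=0$.*

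*Proof.* Put $E=1_Qe$ and set $V=0$ outside $Q$. Then $E\in H^1(\mathbb R^3\times(-\tau,\tau))$, and $\Box E=VE$ by (2.6). Choose $\beta\in(0,1)$ with $\beta\tau>\sqrt3$, and let $h=|x|^2-\beta^2t^2$. The set $\operatorname{supp}E\cap\{h\ge0\}$ is compact in $\mathbb R^3\times(-\tau,\tau)$.

Suppose that $h$ has a positive maximum $c$ on $\operatorname{supp}E$, attained at $P_*=(x_*,t_*)$. With $\kappa=(1-\beta^2)/2$, define
$$h_1=h-c-\kappa|P-P_*|^2.$$
Then $h_1\le-\kappa|P-P_*|^2$ on $\operatorname{supp}E$. The quadratic part of $h_1$ is $(1-\kappa)q$, so $h_1=(1-\kappa)[q(P-P_c)-R]$ for some $P_c$ and $R$. Comparing gradients at $P_*$ gives
$$R=q(P_*-P_c)=\frac{|x_*|^2-\beta^4t_*^2}{(1-\kappa)^2}>0.$$

Take $P_0=2P_c-P_*$. Then $h_1(P_0)=0$ and $\varrho(P_*)=4R>0$. Hence $h_1-(1-\kappa)\varrho$ is linear in $P-P_0$, and $\psi=h_1/\varrho$ is affine in $X$.

Choose a small ball $B$ around $P_*$, with closure in $\{\varrho>0,\ |t|<\tau\}$, such that $C_0\|V\|_{L^2(B)}\le\frac12$. Let $\chi\in C_c^\infty(B)$ equal $1$ near $P_*$. On the support of $[\Box,\chi]E$ we have $\psi\le-\delta$ for some $\delta>0$. Lemma 2 and Hölder's inequality give, for $s>0$,
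$$\|\exp(s\psi)\chi E\|_{L^4}\le2C_0\|\exp(s\psi)[\Box,\chi]E\|_{L^{4/3}}\le C\exp(-\delta s).$$
Since $\psi(P_*)=0$, letting $s\to\infty$ shows that $E=0$ near $P_*$. This is a contradiction.

Thus $E=0$ for $|x|>\beta|t|$. It follows that $\xi(0)=0$, and $e=0$ by (2.9). ∎

**Lemma 4.** *Let $T>2\sqrt3$, and let $e_j$ have potentials $V_j$. Assume that $[V_j]$ and $\|\xi_j(t_0)\|_{\mathcal H}$ are bounded and that $\mathcal O_j(e_j)\to0$. Then $e_j\to0$ in $C(I;L^2)$.*

*Proof.* By (2.9) and the Rellich and Ascoli theorems, every subsequence has a further subsequence along which $e_j\to e$ in $C(I;H^{3/4})$ and $V_j\rightharpoonup V$ in $L^2L^2$. Lower semicontinuity gives $[V]<\infty$.

The limit $e$ is a finite-energy weak solution with source $Ve\in L^1L^2$, and hence a mild one. The traces converge in $C(I;L^2(\Gamma_N))$. So $e_t=0$ on $\Sigma$, and $\Pi_Ne(\cdot,t_0)=0$ for all $N$. Thus $e=0$ on $\Sigma$, and Lemma 3 gives $e=0$. ∎

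## 3 Exact observability of the 3-D wave equation

### 3.1 Absence of concentration

At the critical growth, Lemma 4 does not make the source $V_je_j$ small, because both factors may concentrate at a point. The next lemma excludes this. Rescaling at a point of concentration is the method of [2], used in control theory in [5,17]. Here Huygens' principle shows that the rescaled limit radiates nothing, whatever the potential.

**Lemma 5.** *If $T>4\sqrt3$ in Lemma 4, then $\|e_j\|_{L^\infty L^6}\to0$.*

*Proof.* Suppose that $\|e_j(t_j)\|_{L^6}$ is bounded below along a subsequence. Apart from the bounds on $[V_j]$ and $|||e_j|||$, we use only that $e_j\to0$ in $C(I;L^2)$ and $\partial_te_j\to0$ in $L^2(\Sigma)$. These properties are invariant under time reversal, so we may assume $t_j\le0$.

Put $E_j=1_Qe_j$ and $\tilde e_j=\chi e_j$, where $\chi\in C_c^\infty(\mathbb R^3)$ equals $1$ on $Q$. Set $V_j=0$ outside $Q$.

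*Step 1: a point of concentration.* For $u\in H^1(\mathbb R^3)$,
$$\|u\|_{L^6}^6\le CA^4\|\nabla u\|_{L^2}^2,\qquad A=\sup_{x,h}\,h^{-5/2}\int_{B(x,h)}|u|.$$
This follows by Hedberg's argument [14]. With $\mathcal M$ the maximal operator, $|u|\le C(h\mathcal M|\nabla u|+Ah^{-1/2})$ for all $h>0$. Optimizing in $h$ gives $|u|^6\le CA^4(\mathcal M|\nabla u|)^2$.

Apply this to $\tilde e_j(t_j)$. Finitely many reflected copies of $Q$ cover $\operatorname{supp}\chi$, so there are $x_j$, $h_j$ and $c>0$ with
$$h_j^{-5/2}\int_{B(x_j,h_j)}|E_j(t_j)|\ge c.\tag{3.1}$$
The left side is at most $Ch_j^{-1}\|e_j(t_j)\|_{L^2}$. Therefore $h_j\to0$.

*Step 2: rescaling.* Replace each function $u\in\{e_j,E_j,\tilde e_j\}$ by $h_j^{1/2}u(x_j+h_jx,t_j+h_jt)$, and replace $V_j$ by $h_j^2V_j(x_j+h_jx,t_j+h_jt)$. We keep the same names and restrict to $0\le t\le T_j:=\tau/h_j$.

The cube becomes $Q_j=(Q-x_j)/h_j$, which meets $B(0,1)$ and has diameter $2\sqrt3/h_j$. The scaling preserves the energy norm, the $L^4L^{12}$ norm, $[V_j]$, and the $L^2$ norm of the boundary velocity.

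Along a subsequence, $\tilde e_j$ converges in $C_{\rm loc}([0,\infty);L^2_{\rm loc})$ and $1_{Q_j}$ converges almost everywhere. Hence we may assume
$$E_j\to E\ \text{ in }C_{\rm loc}([0,\infty);L^2_{\rm loc}),\qquad V_j\rightharpoonup V\ \text{ in }L^2_{\rm loc}.$$
On $\mathbb R^3\times[0,\infty)$ we have $E\in L^\infty L^6\cap L^4L^{12}$ and $V\in L^1L^3$. By (3.1), $E(0)\ne0$.

*Step 3: Huygens' principle.* Fix $t\ge0$ and $\varphi\in C_c^\infty(B(0,a))$. For $r\ge0$ let
$$\Psi(r)=|D|^{-1}\sin(r|D|)\varphi,\qquad\psi(r)=\partial_r\Psi(r)=\cos(r|D|)\varphi.$$
By Kirchhoff's formula, both are supported in the shell $S_r=\{\,||x|-r|\le a\,\}$, and $|\psi(r)|\le C/(1+r)$. Since $\tau>2\sqrt3$, the shell $S_{T_j-t}$ does not meet $\bar Q_j$ for large $j$.

Integrate (2.6) from $t$ to $T_j$, and integrate the boundary term by parts in time. Since $\Psi(0)=0$ and $\partial_r\psi(0)=0$, we obtain
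$$-\int\partial_tE_j(t)\,\varphi=\int_t^{T_j}\!\!\int V_jE_j\,\psi(t'-t)\,dx\,dt'+\int_t^{T_j}\!\!\int_{\partial Q_j}\partial_te_j\,\partial_\nu\Psi(t'-t)\,dS\,dt'.\tag{3.2}$$

On any plane $x_1=\text{const}$, Plancherel's theorem in $(x_2,x_3,r)$ gives
$$\|\partial_{x_1}\Psi\|_{L^2}^2\le C\int\frac{|k_1|}{|k|}\,|\hat\varphi(k)|^2\,dk\le C\|\varphi\|_{L^2}^2.$$
Here one changes the variable $k_1$ to $|k|$ on each half-space $\pm k_1>0$. The same bound holds for the other coordinates. So the last term of (3.2) tends to zero.

Next we bound the tail of the first integral, uniformly in $j$. Integration along rays gives, for every $\sigma>0$,
$$\int_{|x|=\sigma}u^4\,dS\le4\|u\|_{L^6}^3\|\nabla u\|_{L^2}.$$
Hence $\|\tilde e_j(t')\|_{L^4(S_r)}\le C$. For $r=t'-t\ge2a$, it follows that
$$\int|V_jE_j\psi(r)|\,dx\le\|V_j(t')\|_{L^3}\|\tilde e_j(t')\|_{L^4(S_r)}\|\psi(r)\|_{L^{12/5}}\le Cr^{-1/6}\|V_j(t')\|_{L^3}.$$
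Thus the times $t'>t+R$ contribute at most $CR^{-1/6}$. On $[t,t+R]$ we pass to the limit by weak and strong $L^2$ convergence. Therefore
$$\int\partial_tE_j(t)\,\varphi\ \longrightarrow\ -\int_t^\infty\!\!\int VE\,\psi(t'-t)\,dx\,dt'.\tag{3.3}$$

*Step 4: the limit vanishes.* Since $VE\in L^1L^2$, we can define
$$W(t)=\int_t^\infty|D|^{-1}\sin\big((t'-t)|D|\big)(VE)(t')\,dt'.$$
It satisfies
$$\|W(t)\|_{L^6}\le C\int_t^\infty\|V(t')\|_{L^3}\|E(t')\|_{L^6}\,dt'.\tag{3.4}$$
The left side of (3.3) is bounded uniformly in $j$ and $t$. So (3.3) gives $\partial_tE=\partial_tW$ in distributions, and $E-W$ does not depend on $t$.

As $t\to\infty$, $W(t)\to0$ in $L^6$, and $E(t)\to0$ in $L^{12}$ along a sequence. Hence $E=W$. Now (3.4) and Gronwall's inequality give $E=0$, which contradicts $E(0)\ne0$. ∎

### 3.2 Observability conditions

**Proposition 1.** *Let $\mathcal V$ be a set of potentials on which $[V]$ is bounded. Assume one of the following:*

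*(a) $T>4\sqrt3$;*

*(b) $T>2\sqrt3$, and $\{V^2:V\in\mathcal V\}$ is uniformly integrable on $\Omega\times I$.*

*Then there are $N$ and $C$ such that $\|\xi(t_0)\|_{\mathcal H}\le C\,\mathcal O_N(e)$ for every $e$ with potential in $\mathcal V$.*

*Proof.* Otherwise there are $e_j$ with potentials $V_j\in\mathcal V$ such that $\|\xi_j(t_0)\|_{\mathcal H}=1$ and $\mathcal O_j(e_j)\to0$. By (2.9), $|||e_j|||$ is bounded. By Lemma 4, $e_j\to0$ in $C(I;L^2)$.

We claim that $V_je_j\to0$ in $L^1L^2$. In case (a), this follows from Lemma 5, (2.5) and (2.10). In case (b), (2.10) gives
$$\|V_je_j\|_{L^1L^2}\le R\|e_j\|_{L^1L^2}+C\|V_j1_{|V_j|>R}\|_{L^2L^2}^{2/5},$$
and we let first $j$ and then $R$ tend to infinity.

The energy identity now shows that $\|\xi_j(t)\|_{\mathcal H}\to1$ uniformly on $I$. Passing to the limit in Lemma 1 gives $T\le2\sqrt3$, a contradiction. ∎

We can now state the main result.

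**Theorem 1.** *Let $f$ satisfy (2.2) with $p\le5$ and any $g$.*

*(i) Let $T>4\sqrt3$. For every $M$ there are $N$ and $C$ such that (1.1) holds for all solutions with $|||z|||,|||\bar z|||\le M$.*

*(ii) If $p<5$, the same is true for every $T>2\sqrt3$.*

*(iii) Let $T>2\sqrt3$. For every solution $z^*$ there are $r>0$, $N$ and $C$ such that (1.1) holds for all solutions whose initial states lie within distance $r$ of $\zeta^*(t_0)$.*

*Proof.* (i) follows from (2.8) and Proposition 1(a).

(ii) By (2.5) and (2.7), the potentials are bounded in $L^{8/(p-1)}(\Omega\times I)$. Since $8/(p-1)>2$, Proposition 1(b) applies.

(iii) Otherwise there are pairs $z_j,\bar z_j$ that violate (1.1) with $N=C=j$ and whose initial states tend to $\zeta^*(t_0)$. By (W1) and (2.5), both sequences converge in $L^8L^8$. So $\{V_j^2\}$ is uniformly integrable, which contradicts Proposition 1(b). ∎

For defocusing powers, only the initial states need to be bounded.

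**Corollary 1.** *Let $f=-|z|^{p-1}z$ with $1<p\le5$, and let $d>0$ be arbitrary. Consider solutions with initial states of norm at most $d$.*

*(i) If $p=5$ and $T>4\sqrt3$, or if $p<5$ and $T>2\sqrt3$, then (1.1) holds with $N$ and $C$ depending only on $d$, $T$ and $p$.*

*(ii) If $p=5$ and $T>2\sqrt3$, then (1.1) holds for all $\bar z$, with $N$ and $C$ depending only on $z$, $d$ and $T$.*

*Proof.* (i) follows from (W2) and Theorem 1.

(ii) Suppose that $\bar z_j$ violates (1.1) with $N=C=j$, and put $e_j=\bar z_j-z$. Then $\mathcal O_j(e_j)\to0$. By (W2) and Lemma 4, $|||e_j|||$ is bounded and $e_j\to0$ in $C(I;L^2)$. By interpolation, $e_j\to0$ in $L^4L^8$.

We have $\Box e_j=-e_j^5+r_j$ with $|r_j|\le C(|z|e_j^4+z^4|e_j|)$. Splitting $z$ at height $R$ gives
$$\|r_j\|_{L^1L^2}\le C\big(R\|e_j\|_{L^4L^8}^4+R^4\|e_j\|_{L^1L^2}+\|z1_{|z|>R}\|_{L^5L^{10}}\big).$$
So $r_j\to0$ in $L^1L^2$. The function $\mathcal E_j=\|\xi_j\|_{\mathcal H}^2+\frac13\int_\Omega e_j^6$ has derivative $2\int_\Omega r_j\partial_te_j$. Hence its oscillation on $I$ tends to zero.

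For almost every $t$ we have $e_j^6\in W^{1,1}(\Omega)$, and
$$-2\int_\Omega e_j^5\,(x\cdot\nabla e_j+e_j)=-\int_\Omega e_j^6-\frac13\int_{\Gamma_N}e_j^6.$$
Lemma 1 therefore gives $(T-2\sqrt3)\,\mathcal E_j(t_0)\le o(1)$. By (2.9), $|||e_j|||\to0$, which contradicts Theorem 1(iii). ∎

**Remark 1.** For the powers in Corollary 1, $T>2\sqrt3$ and small $d$, (1.1) holds with $N=0$ and a uniform $C$. This is the regional estimate of [11] in three dimensions, with exactly the measurement used there.

To see it, repeat the proof of Proposition 1(b) with $d_j\to0$. Then $V_j\to0$ in $L^2L^2$, so the limit $e$ in Lemma 4 is a free wave whose trace does not depend on time. Lemma 3, applied to $e(t+a)-e(t)$ for small $a$, shows that $e$ is stationary. Thus $\Delta e=0$, and $e=0$.

**Remark 2.** For $T<2\sqrt3$, estimate (1.1) fails even for $f=0$. A wave concentrated along a segment of length $T$ inside $Q$ is not observed [21]. We do not know whether $4\sqrt3$ can be lowered in Theorem 1(i).

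### 3.3 Faster growth

**Theorem 2.** *Let $T>0$, and let $\omega\ge0$ be any function with $\omega(r)\to\infty$ as $r\to\infty$. There is a smooth $f$ with*
$$f(0,x,t)=0,\qquad|f_z(z,x,t)|\le\omega(|z|)\,z^4,$$
*and there are solutions $z_j\neq0$ with $z_j(\cdot,t_0)=0$ on $\Gamma_N$, such that*
$$|||z_j|||\to0,\qquad\frac{\|\partial_tz_j\|_{L^2(\Sigma)}}{\|\zeta_j(t_0)\|_{\mathcal H}}\to0.$$
*Thus (1.1) fails in every neighbourhood of zero, for all $N$ and $C$.*

*Proof.* Choose three smooth functions:

- a radial $\varphi\in C_c^\infty(B(0,3))$ equal to $1$ on $B(0,2)$;
- $\vartheta$ with $\vartheta(z)=0$ for $z\le\frac12$ and $\vartheta(z)=z$ for $z\ge1$;
- $b$ with values in $[0,1]$, equal to $1$ for $t\le\frac12$ and to $0$ for $t\ge1$.

Let $Z_j$ solve the globally Lipschitz problem
$$\Box Z=j^2b(t)\vartheta(Z)\ \text{ in }\mathbb R^3\times[0,1],\qquad Z(1)=\varphi,\quad Z_t(1)=0.$$
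It is supported in $|x|\le4$. For $|x|\le1$, it coincides with the solution of $Z''=j^2bZ$, $Z(1)=1$, $Z'(1)=0$. Hence $Z_j(x,0)\ge\cosh(j/2)$ there, and $\|\nabla Z_j(0)\|_{L^2}\to\infty$ by Sobolev's inequality.

Take disjoint balls $B(x_j,r_j)\subset(\frac14,\frac34)^3$, and parameters $A_j>0$ and $0<h_j<\min\{r_j/10,T\}$. For $t\le t_0+h_j$ put
$$z_j=A_jh_j^{-1/2}\,Z_j\Big(\frac{x-x_j}{h_j},\frac{t-t_0}{h_j}\Big),$$
and continue $z_j$ as a solution of (2.3) with $F=0$. Then $z_j$ solves (2.1) with the nonlinearity
$$f_j=j^2A_jh_j^{-5/2}\,b\Big(\frac{t-t_0}{h_j}\Big)\varphi\Big(\frac{x-x_j}{2h_j}\Big)\vartheta\Big(\frac{h_j^{1/2}z}{A_j}\Big).$$

By scaling and (2.4), $|||z_j|||\le C_jA_j$ with $C_j$ independent of $h_j$. Choose $A_j=1/(jC_j)$. The function $f_j$ vanishes unless $z\ge\frac12A_jh_j^{-1/2}$, and there
$$|\partial_zf_j|\le Cj^2h_j^{-2}\le Cj^2A_j^{-4}z^4.$$
Now choose $h_j$ so small that $A_jh_j^{-1/2}\ge j$ and $|\partial_zf_j|\le\omega(|z|)z^4$.

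The sum $f=\sum f_j$ is locally finite, and its terms have disjoint supports in $x$. So $f$ is smooth and satisfies the required bound. For $i\ne j$ we have $|x_i-x_j|>4h_j+7h_i$. By finite propagation speed, $z_j$ vanishes on the $(x,t)$-support of $f_i$. Thus every $z_j$ solves (2.1) with this $f$.

On $\Sigma$, the function $z_j$ is a sum of at most $C(T)$ spherical waves
$$\pm\frac{A_jh_j^{1/2}}{2r}\,G\Big(\frac{r-(t-t_0-h_j)}{h_j}\Big),\qquad G(\sigma)=\sigma\varphi(|\sigma|),$$
where $r\ge\frac14$ is the distance to a reflected image of $x_j$. Hence $\|\partial_tz_j\|_{L^2(\Sigma)}\le C(T)A_j$. On the other hand, $\|\zeta_j(t_0)\|_{\mathcal H}\ge A_j\|\nabla Z_j(0)\|_{L^2}$. ∎

The nonlinearity in Theorem 2 depends on $(x,t)$. The theorem makes no claim about pure powers $p>5$.

## 4 Recovery of the initial state

In this section $T>2\sqrt6$ and the whole trace $z|_\Sigma$ is known. Equivalently, the velocity on $\Sigma$ and the initial displacement on $\Gamma_N$ are known. We assume (2.2) with $p\ge5$; smaller $p$ is covered by $p=5$. We also assume
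$$z\in L^{2(p-1)}(\Omega\times I).\tag{4.1}$$
For $p=5$, this holds for every solution by (2.4) and (2.5). The value of the norm in (4.1) need not be known.

### 4.1 Design of the iteration

Extend $z$ oddly to $Q$. Extend $f$ accordingly, by $\varsigma f(\varsigma z,|x_1|,|x_2|,|x_3|,t)$ with $\varsigma=\operatorname{sign}(x_1x_2x_3)$. By (2.6),
$$\Box(1_Qz)=1_Qf(z)+Y,\qquad\langle Y,\psi\rangle=-\int_I\!\int_{\partial Q}z\,\partial_\nu\psi\,dS\,dt.\tag{4.2}$$
The distribution $Y$ is determined by the measurements.

Fix $\eta>0$ with $(2+\eta)^2+2<\tau^2$, and use the inversion of Section 2.2 with $P_0=((-1-\eta,0,0),0)$. The set
$$\mathcal U=(Q\times\mathbb R)\cap\{\varrho>0\}$$
lies in $Q\times(-\tau,\tau)$, and $X_1=(x_1+1+\eta)/\varrho$ is positive on it. It contains the slab $\mathcal S=Q\times(-\eta/2,\eta/2)$, on which $X_1\le4/(3\eta)$.

For $s>0$, the operator $\Box_s=\exp(-sX_1)\Box_X\exp(sX_1)$ has the symbol
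$$p_s(k,\sigma)=|k|^2-\sigma^2-s^2-2isk_1.$$
Let $\chi\in C_c^\infty(\mathbb R)$ be even and equal to $1$ near $0$. Following Faddeev [9], define
$$G_sW=\lim_{\delta\to0}\mathcal F^{-1}\Big[\frac{1-\chi(k_1/\delta)}{p_s}\,\mathcal FW\Big],\qquad \mathcal G_sw=\varrho^{-1}\exp(sX_1)\,G_s\big[\exp(-sX_1)\varrho^3w\big].$$
Here $\mathcal F$ is the Fourier transform in $X$. The last bracket is regarded as a distribution in $X$, extended by zero.

**Lemma 6.** *For $s>0$ and $w\in L^{4/3}(\mathcal U)$,*
$$\|\exp(-sX_1)\mathcal G_sw\|_{L^4(\mathcal U)}\le C_0\|\exp(-sX_1)w\|_{L^{4/3}(\mathcal U)}.\tag{4.3}$$
*Moreover, $\mathcal G_sY$ is well defined, and*
$$z=\mathcal G_s[f(z)]+\mathcal G_sY\quad\text{on }\mathcal U.\tag{4.4}$$

*Proof.* Since $|p_s|\ge2s|k_1|$, the truncated multiplier preserves the Schwartz space. The multiplier $\chi(k_1/\delta)$ tends strongly to zero on $L^r$ for $1<r<\infty$. By (2.11) and density, the limit defining $G_sW$ exists in $L^4$ for $W\in L^{4/3}$, and $\|G_sW\|_{L^4}\le C_0\|W\|_{L^{4/3}}$. With (2.12), this gives (4.3). The strong convergence also gives $G_s\Box_sU=U$ for all $U\in L^4$.

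Take $U=\exp(-sX_1)\varrho1_Qz$. It belongs to $L^4(dX)$. Since $\varrho$ is bounded on $\mathcal U$, the support of $U$ lies in $\{q(X)\ge c\}$ for some $c>0$. Hence (2.12) and (4.2) give
$$\Box_sU=\exp(-sX_1)\varrho^3\,(1_Qf(z)+Y)$$
on all of $\mathbb R^4$. By (2.2) and (4.1), $f(z)\in L^{4/3}(\mathcal U)$. So the limit exists for the term with $Y$ as well, and (4.4) follows. ∎

The constant in (4.3) does not improve as $s$ grows. We obtain a contraction by using a different $s$ on each of many thin layers. The use of different linear weights in different regions is familiar from Wolff's work on unique continuation [24].

Define $\varepsilon>0$ by $72C_0g\,\varepsilon^{p-1}=1$. For an integer $J\ge1$, put $\theta=J\eta X_1/3$. For $0\le j<J$, let
$$L_j=\{P\in\mathcal U:\ j\le\theta<j+1\},\qquad s_j=\frac{(J-j)J\eta}3,\qquad\mu_j=\exp\Big(\frac{(J-\theta)^2-(\theta-j)^2}2\Big).$$
Let also $L_J=\{P\in\mathcal U:\theta\ge J\}$. The weight $\mu_j$ is a constant multiple of $\exp(-s_jX_1)$.

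Let $\mathcal P_j$ be the nearest-point map, in the norm $\|\mu_j\cdot\|_{L^4(L_j)}$, onto the closed convex set
$$\mathcal B_j=\{u:\ \|u\|_{L^{2(p-1)}(L_j)}\le\varepsilon\}.$$
Start from $u^{(0)}=0$ and set
$$u^{(m+1)}=\mathcal P_j\big(\mathcal G_{s_j}[f(u^{(m)})]+\mathcal G_{s_j}Y\big)\ \text{ on }L_j\ \ (j<J),\qquad u^{(m+1)}=0\ \text{ on }L_J.\tag{4.5}$$
The output is $\hat z_J=u^{(J^2)}$.

To turn the output into a state, take $\kappa\in C_c^\infty(-\eta/2,\eta/2)$ with $\int\kappa=1$, and put $\kappa_J(t)=J\kappa(Jt)$. Let $\pi_J$ be the spectral projection of $-\Delta$ on $\Omega$, under the boundary conditions of (2.1), for the interval $[0,J^2]$. Define
$$\hat\zeta_J=\Big(\pi_J\int\kappa_J\hat z_J\,dt,\ -\pi_J\int\kappa_J'\hat z_J\,dt\Big).$$

### 4.2 Convergence

**Theorem 3.** *Let $T>2\sqrt6$, let $f$ satisfy (2.2) with $p\ge5$, and let $z$ be a solution satisfying (4.1). There are $J_0$ and $C$, depending on $z$, such that*
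$$\|\hat z_J-z\|_{L^4(\mathcal S)}\le C\exp(-J^2/7)\qquad(J\ge J_0).\tag{4.6}$$
*Moreover, $\hat\zeta_J\to\zeta(0)$ in $\mathcal H$. If $p=5$, then for large $J$ the solution with state $\hat\zeta_J$ at $t=0$ exists on $I$, and its initial state converges to $\zeta(t_0)$ in $\mathcal H$.*

*Proof.* The level sets of $X_1$ have measure zero in $\mathcal U$, so $\max_{j<J}|L_j|\to0$ as $J\to\infty$. By (4.1), there is $J_0$ such that, for $J\ge J_0$ and all $j<J$,
$$z|_{L_j}\in\mathcal B_j,\qquad|L_j|^{1/2}\le\varepsilon^{p-1}.$$

Put
$$a_m=\max_{j<J}\|\mu_j(u^{(m)}-z)\|_{L^4(L_j)},\qquad w_m=f(u^{(m)})-f(z).$$
Since $z|_{L_j}\in\mathcal B_j$, the map $\mathcal P_j$ at most doubles the distance to $z$. Thus (4.3)–(4.5) give
$$a_{m+1}\le2C_0\max_{j<J}\|\mu_jw_m\|_{L^{4/3}(\mathcal U)}.\tag{4.7}$$

For $i<J$, condition (2.2) and Hölder's inequality give
$$\|\mu_iw_m\|_{L^{4/3}(L_i)}\le g\,\big\|1+|u^{(m)}|^{p-1}+|z|^{p-1}\big\|_{L^2(L_i)}\,a_m\le3g\varepsilon^{p-1}a_m.$$
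On $L_i$ we have $\mu_j/\mu_i\le\exp(-\frac12l(l-1))$, where $l=|i-j|$. The sum of these bounds over $i$ is less than $4$. On $L_J$ we have $\mu_j\le1$ and $w_m=f(0)-f(z)$. Inserting these facts in (4.7) yields
$$a_{m+1}\le24C_0g\varepsilon^{p-1}a_m+2C_0K=\tfrac13a_m+2C_0K,\qquad K=\|f(z)-f(0)\|_{L^{4/3}(\mathcal U)}.$$
Since $a_0\le\exp(J^2/2)\|z\|_{L^4(\mathcal U)}$, we obtain
$$a_{J^2}\le\|z\|_{L^4(\mathcal U)}+3C_0K.$$

On $\mathcal S$ we have $\theta\le4J/9$. Hence $\mu_j\ge\exp(\frac{25}{162}J^2-\frac12)$ on $\mathcal S\cap L_j$. Summing over the layers gives (4.6), because $\frac{25}{162}>\frac17$.

By (4.6) and the definition of $\hat\zeta_J$,
$$\Big\|\hat\zeta_J-\pi_J\int\kappa_J(t)\zeta(t)\,dt\Big\|_{\mathcal H}\le CJ^{3/2}\exp(-J^2/7).$$
The subtracted term tends to $\zeta(0)$, because $\zeta$ is continuous and $\pi_J$ tends strongly to the identity on $\mathcal H$. The last assertion follows from (W1). ∎

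**Remark 3.** Theorem 3 applies to every bounded solution for every $p$. This does not conflict with Theorem 2: beyond the critical growth, such solutions are still recovered from exact data, although Lipschitz dependence in the energy norm may fail.

## 5 Conclusions

On the three-dimensional cube, with the initial boundary displacement added to the measurements, exact observability holds for large states up to and including the energy-critical growth. The stability estimate uses only finitely many coefficients of this displacement. For $T>4\sqrt3$ it is uniform under a Strichartz bound, and hence on energy balls for defocusing powers. For every faster growth rate, it fails for some smooth nonlinearity.

Three points remain open. The constants in (1.1) come from compactness and are not explicit. The iteration has been analysed only for exact data. Finally, it is not known whether $T>2\sqrt3$ suffices for a uniform estimate at the critical growth.
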